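# An Isoperimetric Law for Two-File MDS-Coded PIR with a Collusion Graph, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two files are stored on $N$ servers with an $(N,K)$-MDS code, and two servers may collude when they are adjacent in a graph $G$. Write the rate of a private information retrieval (PIR) scheme as $N/(N+K+p)$, and call $p$ its *penalty*. Sun, Tao, Xu and Zhang constructed schemes for the complete graph and for the cycle. We observe that both penalties equal the smallest conductance of a $K$-set of vertices, and we ask whether this isoperimetric constant governs the capacity. Our results are as follows.

- For linear schemes and any generalized Reed–Solomon (GRS) storage code, it does on tori and Hamming graphs at suitable box sizes $K$, and on balanced complete bipartite graphs for all $K$. For example, the optimal penalty is $1/k$ on the $t$-dimensional torus of side $n$ when $K=k^t$ and $k\le n/\mathrm e$. It is $1-k/t$ on the $t$-cube when $K=2^k$ and $k<t$.
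- For tori, the converse rests on a version of Han's inequality for families of subspaces, which we prove over every field.
- For arbitrary MDS storage and arbitrary zero-error schemes, the optimal penalty on the two-dimensional torus is $(1+o(1))K^{-1/2}$ as $K\to\infty$ with $K/N\to0$. In any fixed dimension $t\ge3$ it is $\Theta(K^{-1/t})$ in the same regime.
- The law fails in general. On a family of vertex- and edge-transitive expanders with $K=N/2$, suitable GRS codes in characteristic two admit penalties tending to zero.

## I. Introduction

Private information retrieval, introduced by Chor et al. [1], lets a user download a file without revealing which one. In the information-theoretic formulation of Sun and Jafar [2], the rate of a scheme is the file size divided by the download, and the capacity is the supremum of the rates. We consider two files stored with an $(N,K)$-MDS code. Without collusion the capacity is $N/(N+K)$, by Banawan and Ulukus [3]. We therefore write a rate as
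$$\frac{N}{N+K+p},\tag{1}$$
so that the *penalty* $p$ measures the cost of collusion.

When every pair of servers may collude, a conjecture of Freij-Hollanti et al. [4] predicted $p=1$. Sun and Jafar [5] refuted it for $(N,K)=(4,2)$, although the conjectured bound holds for linear schemes of full support-rank [6], [7]. Sun, Tao, Xu and Zhang [8] developed the counterexample into the *disguise-and-squeeze* method. For GRS storage and $N\ge K+2$, they obtained $p=\frac{N-K}{N-1}$ against all pairs, and proved it optimal among linear schemes when $K=2$. When only cyclically adjacent servers collude, they obtained $p=\frac1K$ and proved it optimal among all schemes.

General collusion patterns were introduced by Tajeddine et al. [9]. For replicated storage, Yao, Liu and Kang [10] found the capacity under every pattern. Their formula gives $p=1$ for every regular graph with an edge. The two results of [8] show that coded storage distinguishes between regular graphs, and it is natural to ask which property of the graph it detects.

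For a $\Delta$-regular graph, let $\partial B$ be the set of edges leaving a vertex set $B$, and put
$$\varphi(G,K)=\min_{|B|=K}\frac{|\partial B|}{\Delta K}.$$
This equals $\frac{N-K}{N-1}$ for the complete graph and $\frac1K$ for the cycle. So we ask: *is the optimal penalty equal to $\varphi(G,K)$?* We have not found this question in the literature. For a torus, which contains a Hamiltonian cycle, the results of [8] only place the penalty between $\frac1K$ and $\frac{N-K}{N-1}$.

The isoperimetric problem itself is classical. See Harper [11] for cubes, Lindsey [12] for Hamming graphs, and Bollobás and Leader [13] for tori. Diskin and Samotij [14] treat general product graphs through Han's inequality [15]. These results do not give PIR converses, because a scheme assigns a *subspace* to each server and these subspaces need not be coordinate subspaces in any basis.

The contributions and the organization of the paper are as follows.

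- Section II fixes the model and recalls the queries of [8].
- Section III achieves $\varphi(G,K)$ on every vertex- and edge-transitive graph, for every GRS code. The scheme has zero error and works over the field of the code.
- Section IV proves isoperimetric inequalities for subspaces. They give the exact linear capacity for tori and Hamming graphs at the stated box sizes, for balanced complete bipartite graphs, and for all regular graphs when $K=2$ (Theorem IV.9).
- Section V proves a converse for arbitrary MDS storage and non-linear schemes. As $K\to\infty$ with $K/N\to0$, it is asymptotically tight on the two-dimensional torus, and tight up to a constant factor in each higher dimension (Theorem V.2).
- Section VI gives graphs on which the penalty is smaller than $\varphi(G,K)$ by an unbounded factor (Theorem VI.1).

## II. Preliminaries

Write $[N]=\{1,\dots,N\}$. Entropies are in $q$-ary units, and $\log$ is the natural logarithm. The graphs $\mathsf C_n$ ($n\ge3$), $\mathsf K_n$ ($n\ge2$) and $\mathsf K_{n,n}$ are the cycle, the complete graph and the balanced complete bipartite graph. Powers of graphs are Cartesian powers. Thus $\mathsf C_n^t$ is a torus, $\mathsf K_n^t$ is a Hamming graph, and $\mathsf K_2^t$ is the $t$-cube.

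### A. Problem setting

Let $G$ be a graph on $[N]$ without isolated vertices, and let $1\le K<N$. The files $W_1,W_2$ are independent and uniform, each of entropy $L$. Server $x$ stores a function $W_{mx}$ of $W_m$, of entropy $L/K$, for $m=1,2$. Any $K$ pieces of a file determine it, so any $K$ pieces are independent.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q^{[\theta]}_x)_{x\in[N]}$ independently of the files. Any public randomness is regarded as part of every query. The answer $A_x^{[\theta]}$ is a fixed function of $(Q^{[\theta]}_x,W_{1x},W_{2x})$, and its length is determined by the query. We require
$$\text{[Correctness]}\quad H(W_\theta\mid A^{[\theta]},Q^{[\theta]})=0,$$
$$\text{[Privacy]}\quad (Q_x^{[1]},Q_y^{[1]})\text{ and }(Q_x^{[2]},Q_y^{[2]})\text{ have the same law for every edge }xy.$$
By privacy, the expected download $D$ does not depend on $\theta$. The rate is $L/D$, and the penalty is defined by (1). Correctness gives
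$$D\ge H(A^{[1]}\mid Q^{[1]})=L+I,\qquad I:=H(A^{[1]}\mid W_1,Q^{[1]}).\tag{2}$$

Let $p(G,K)$ be the infimum of the penalty over all alphabets, file sizes, MDS storage systems and schemes. The capacity is then $N/(N+K+p(G,K))$.

A *scalar* MDS code $\mathcal C$ over $\mathbb F_q$ has generator columns $g_1,\dots,g_N\in\mathbb F_q^K$. The files are $r\times K$ matrices, $L=Kr$, and $W_{mx}=W_mg_x$. The code is GRS if $g_x=\nu_x(1,\alpha_x,\dots,\alpha_x^{K-1})^\top$ with distinct $\alpha_x\in\mathbb F_q$ and nonzero $\nu_x$. A scheme is *linear* if each answer is $M_{1x}W_{1x}+M_{2x}W_{2x}$, with matrices over $\mathbb F_q$ determined by the query. Let $p_{\rm lin}(G,\mathcal C)$ be the infimum of the penalty over all $r$ and all linear schemes. Clearly $p(G,K)\le p_{\rm lin}(G,\mathcal C)$.

### B. A brief review of disguise and squeeze

In [8], each query vector for the desired file goes to exactly $K$ servers. These $K$-sets are all $K$-subsets for the complete graph, and all arcs of length $K$ for the cycle.

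The undesired file is queried with vectors of two kinds. A vector $Z$ sent to every server produces $K$ independent symbols. A pencil $U+\alpha_xU'$ produces $K+1$, by the Schur product property of GRS codes used in [4]. The two kinds are mixed so that colluding servers see the same overlap for both files.

We keep these undesired queries, and also the unequal downloads of [8]. We change the desired queries and the way the answers are combined.

## III. A disguise-and-squeeze scheme for a collusion graph

### A. An example for the 3-cube with $K=4$

Index eight servers by $x\in\{0,1\}^3$ and use an $(8,4)$ GRS code over $\mathbb F_8$, with $r=6$ and $L=24$.

*1) The disguising phase.* For the desired file, choose a random basis $\{e_{i,b}:i\in[3],\,b\in\{0,1\}\}$, with one vector for each face of the cube. Server $x$ receives the space spanned by $e_{1,x_1},e_{2,x_2},e_{3,x_3}$. For the undesired file, choose random linearly independent vectors $Z_1,Z_2,U,U'$. Server $x$ receives the space spanned by $Z_1,Z_2,U+\alpha_xU'$. For either file, adjacent servers see two 3-spaces meeting in a plane.

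One special server also receives a marked line in each of its spaces. The lines are spanned by $e_{1,x_1}+e_{2,x_2}+e_{3,x_3}$ and by $U+\alpha_xU'$. Neither lies in the corresponding space of any neighbor.

*2) The squeezing phase.* Four ordinary servers return all six queried symbols. The special server returns its two marked symbols and two sums, each of one symbol from either file. The other three servers return three such sums each.

The 13 undesired symbols that arrive separately determine all the interference. The rate is $24/37$, so $p=1/3$, which is the conductance of a face.

### B. The general scheme

Fix a GRS code. Suppose that $V_1,\dots,V_N$ are $d$-dimensional subspaces of the row space $E=\mathbb F_q^r$ such that
$$\dim(V_x\cap V_y)=d-c\ \text{ for every edge }xy,\tag{3}$$
$$\bigoplus_x V_x\otimes g_x=E\otimes\mathbb F_q^K.\tag{4}$$
Here $v\otimes g_x$ represents the linear form $W\mapsto vWg_x$. In particular $L=Kr=Nd$.

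*1) The disguising phase.* By (3), $r\ge d+c$. Fix linearly independent vectors $Z_i$ ($i\in[d-c]$) and $U_j,U'_j$ ($j\in[c]$), and put
$$\widetilde V_x=\operatorname{span}\{Z_i,\ U_j+\alpha_xU_j'\}.$$
These $d$-dimensional spaces also satisfy (3).

We mark a $c$-dimensional subspace at server $K+1$. In $\widetilde V_{K+1}$, take $\widetilde Y=\operatorname{span}\{U_j+\alpha_{K+1}U'_j\}$. In $V_{K+1}$, take a common complement $Y$ of the spaces $V_{K+1}\cap V_y$, where $y$ ranges over the neighbors of $K+1$.

Such a complement exists. There are at most $N-1<q$ of these spaces, all of the same dimension, and fewer than $q$ proper subspaces cannot cover a vector space. So we may pick a vector outside all of them, add it to each, and repeat $c$ times.

Choose $S,S'\in\mathrm{GL}_r(\mathbb F_q)$ independently and uniformly. Server $x$ receives $V_xS$ for the desired file and $\widetilde V_xS'$ for the other file. Server $K+1$ also receives $YS$ and $\widetilde YS'$ with the respective spaces.

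On an edge $xy$, the pair of spaces for either file has the form $(A\oplus B,\ A\oplus B')$, where $A,B,B'$ are independent of dimensions $d-c,c,c$. If $x=K+1$, we may take $B$ to be the marked space. The group $\mathrm{GL}_r(\mathbb F_q)$ is transitive on such triples, so the scheme is private.

*2) The squeezing phase.* By a fixed rule, each server picks an ordered basis of each space it receives, beginning with a basis of the marked space if there is one. It computes the corresponding symbols $X_{m,1},\dots,X_{m,d}$ of file $m$. Put
$$I_x=\begin{cases}d,&x\le K,\\ c,&x=K+1,\\ 0,&x>K+1.\end{cases}$$
Server $x$ returns $X_{1,i}$ and $X_{2,i}$ for $i\le I_x$, and returns $X_{1,i}+X_{2,i}$ for $i>I_x$.

The undesired file is stored as $\nu_xf(\alpha_x)$, where $f(z)$ is a column of polynomials of degree less than $K$. The first $K$ servers reveal the polynomials $Z_iS'f(z)$. The first $K+1$ servers reveal the polynomials $(U_j+zU_j')S'f(z)$, which have degree at most $K$. The user can therefore cancel every undesired symbol, and then decode by (4).

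The download is $Nd+Kd+c$. This proves the following.

**Theorem III.1.** *For a GRS code, any $d$-dimensional subspaces satisfying (3) and (4) yield a zero-error linear scheme over the field of the code, with $L=Nd$ and penalty $c/d$.*

**Corollary III.2.** *If $G$ is vertex- and edge-transitive, or if $G$ is regular and $K=2$, then $p_{\rm lin}(G,\mathcal C)\le\varphi(G,K)$ for every GRS code $\mathcal C$.*

*Proof.* In the first case, let $\mathcal B$ be the orbit of a minimizing $K$-set under $\operatorname{Aut}G$. In the second case, let $\mathcal B$ be the edge set. Take a basis $(e_B)_{B\in\mathcal B}$ of $E$ and put $V_x=\operatorname{span}\{e_B:x\in B\}$.

The MDS property gives (4). All the spaces have a common dimension $d$, and (3) holds for some $c$. Counting incidences gives $Nd=K|\mathcal B|$ and $2c\cdot N\Delta/2=|\mathcal B||\partial B|$ for $B\in\mathcal B$. Hence $c/d=|\partial B|/(\Delta K)$. ∎

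**Remark III.3.** For the complete graph, the combination strategy of [8] uses $q\ge\binom{N-1}{K-1}$. With the marked subspace, $q\ge N$ is enough.

## IV. Converse bounds for linear schemes

### A. From schemes to sparse arrangements

An *arrangement* is a finite family $\mathbf V=(V_x)$ of subspaces of a finite-dimensional space $E$. Its *mass* is $|\mathbf V|=\sum_x\dim V_x$. For real $\mu\ge1$, call it *$\mu$-sparse* if
$$\deg F:=\sum_x\dim(V_x\cap F)\le\mu\dim F\quad\text{for every subspace }F\subseteq E.$$
If the indices are the vertices of a graph, its *boundary* is
$$\partial\mathbf V=\sum_{\text{edges }xy}\big(\dim V_x+\dim V_y-2\dim(V_x\cap V_y)\big).$$
When $\dim E=1$, a $\mu$-sparse arrangement is a set of at most $\mu$ vertices, and $\partial\mathbf V$ is the size of its edge boundary.

Every arrangement satisfying (4) is $K$-sparse, because $\bigoplus_x(V_x\cap F)\otimes g_x\subseteq F\otimes\mathbb F_q^K$.

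**Lemma IV.1.** *Let $G$ be $\Delta$-regular and let $\mathcal C$ be a scalar MDS code. If $\partial\mathbf V\ge\beta\Delta|\mathbf V|$ for every arrangement satisfying (4), then $p_{\rm lin}(G,\mathcal C)\ge\beta$.*

*Proof.* The first step extends one used for $K=2$ in [5] and [8]. Denote the row space of $M_{2x}$ by $V_x$ when $\theta=2$ and by $\widetilde V_x$ when $\theta=1$. Then $I=\mathbb E\dim\sum_x\widetilde V_x\otimes g_x$.

Take an edge $xy$ and a $(K-1)$-set $\mathcal S$ avoiding it. The quotient of $E\otimes\mathbb F_q^K$ by $E\otimes\operatorname{span}\{g_u:u\in\mathcal S\}$ is a copy of $E$. In it, $\widetilde V_x\otimes g_x$ and $\widetilde V_y\otimes g_y$ become $\widetilde V_x$ and $\widetilde V_y$. Using this and then privacy,
$$I\ge\mathbb E\Big[\sum_{u\in\mathcal S}\dim\widetilde V_u+\dim(\widetilde V_x+\widetilde V_y)\Big]=\mathbb E\Big[\sum_{u\in\mathcal S}\dim V_u+\dim(V_x+V_y)\Big].\tag{5}$$

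By correctness, the spaces $V_x\otimes g_x$ span $E\otimes\mathbb F_q^K$. Extracting a basis, we find for each realization subspaces $V'_x\subseteq V_x$ that satisfy (4). Inequality (5) remains true with $V'$ in place of $V$.

Now choose the edge uniformly, and then $\mathcal S$ uniformly. By regularity, each vertex lies in $\mathcal S$ with probability $(K-1)/N$. The mean of $\dim(V'_x+V'_y)$ over the edges is $(|\mathbf V'|+\partial\mathbf V'/\Delta)/N$. Since $|\mathbf V'|=L$, we get $NI\ge(K+\beta)L$. Apply (2). ∎

### B. Preparations

In Subsections B–E the field is arbitrary. We use the Harder–Narasimhan filtration [16], in its form for vector spaces with several filtrations [17]. We prove the properties that we need.

Given $\mathbf V$, build a chain $0=F_0\subsetneq\dots\subsetneq F_l=\sum_xV_x$ by choosing each $F_i$ to maximize
$$a_i=\frac{\deg F_i-\deg F_{i-1}}{\dim F_i-\dim F_{i-1}}.$$
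Ties are broken arbitrarily. Denote the numerator by $w_i$ and the denominator by $\rho_i$, so that $\sum_iw_i=|\mathbf V|$. Define
$$h(\mathbf V)=\sum_iw_i\log a_i.$$
For a vertex set $B$ this is $|B|\log|B|$. For a subspace $V$, put $\operatorname{gr}_iV=((V\cap F_i)+F_{i-1})/F_{i-1}$.

**Lemma IV.2.** *We have $a_1\ge\dots\ge a_l\ge1$, and $a_1\le\mu$ if $\mathbf V$ is $\mu$-sparse. The arrangement $\operatorname{gr}_i\mathbf V$ is $a_i$-sparse and has mass $w_i$. On any graph, $\partial\mathbf V\ge\sum_i\partial(\operatorname{gr}_i\mathbf V)$.*

*Proof.* The ratio of $F_{i+1}$ over $F_{i-1}$ is a weighted mean of $a_i$ and $a_{i+1}$, and it is at most $a_i$. So $a_{i+1}\le a_i$. Adding to $F_{i-1}$ a vector of some $V_x\not\subseteq F_{i-1}$ shows that $a_i\ge1$. The bound on $a_1$ is the definition of sparsity.

For $F_{i-1}\subseteq F\subseteq F_i$, the modular law gives
$$\dim(\operatorname{gr}_iV_x\cap F/F_{i-1})=\dim(V_x\cap F)-\dim(V_x\cap F_{i-1}).$$
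Summing over $x$ gives the sparsity and the mass of $\operatorname{gr}_i\mathbf V$. The last claim follows from $\operatorname{gr}_i(V_x\cap V_y)\subseteq\operatorname{gr}_iV_x\cap\operatorname{gr}_iV_y$. ∎

**Lemma IV.3.** *If $(V_x)$ is $\mu$-sparse in $E$ and $(V'_y)$ is $\mu'$-sparse in $E'$, then $(V_x\otimes V'_y)_{x,y}$ is $\mu\mu'$-sparse.*

*Proof.* A complete flag of $E$ filters $E\otimes E'$ with quotients $E'$. For a subspace $F$, the $j$-th graded piece of $F\cap(E\otimes V'_y)$ lies in the intersection of $V'_y$ with the $j$-th graded piece of $F$. Summing over $y$ and $j$ shows that $(E\otimes V_y')$ is $\mu'$-sparse. Likewise $(V_x\otimes E')$ is $\mu$-sparse. Therefore
$$\sum_{x,y}\dim\big(F\cap(V_x\otimes E')\cap(E\otimes V_y')\big)\le\mu'\sum_x\dim\big(F\cap(V_x\otimes E')\big)\le\mu\mu'\dim F.\qquad∎$$

### C. Han's inequality for subspaces

We first prove an inequality of Loomis–Whitney type [18] with a spare constant. The tensor power trick then removes the constant and sharpens the inequality.

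**Lemma IV.4.** *Let $\mathbf V=(V_{x,y})$ be $\mu$-sparse, and let $R_y,T_x$ be subspaces with $V_{x,y}\subseteq R_y\cap T_x$. Then*
$$|\mathbf V|^2\le4\mu\Big(\sum_y\dim R_y\Big)\Big(\sum_x\dim T_x\Big).$$

*Proof.* Fix $\tau>0$ and let $F$ maximize $\sum_x\dim(T_x\cap F)-\tau\dim F$. Comparison with the zero space gives $\tau\dim F\le\sum_x\dim T_x$.

Next compare $F$ with $F+R_y$. Since $T_x\cap(F+R_y)\supseteq(T_x\cap F)+V_{x,y}$, we get
$$\sum_x\big(\dim V_{x,y}-\dim(V_{x,y}\cap F)\big)\le\sum_x\big(\dim(T_x\cap(F+R_y))-\dim(T_x\cap F)\big)\le\tau\dim R_y.$$
Sum over $y$ and use sparsity:
$$|\mathbf V|\le\tau\sum_y\dim R_y+\frac\mu\tau\sum_x\dim T_x.$$
Optimizing over $\tau$ finishes the proof. ∎

**Theorem IV.5.** *Let $\mathbf V=(V_{x,y})$ be $\mu$-sparse, with rows $\mathbf V^y=(V_{x,y})_x$ and columns $\mathbf V_x=(V_{x,y})_y$. Then*
$$\sum_yh(\mathbf V^y)+\sum_xh(\mathbf V_x)\le|\mathbf V|\log\mu.$$

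*Proof.* Assume $m=|\mathbf V|>0$, and write the two sums as $mh_1$ and $mh_2$. Fix $\varepsilon>0$. For a large integer $s$, put $\lambda_j=\mathrm e^{s(h_j-\varepsilon)}$ for $j=1,2$. The arrangement
$$V_{\mathbf x,\mathbf y}=V_{x_1,y_1}\otimes\dots\otimes V_{x_s,y_s}$$
has mass $m^s$, and it is $\mu^s$-sparse by Lemma IV.3.

Consider row $y$ with its chain $(F_i)$. Give each vector of $F_i\setminus F_{i-1}$ the label $a_i$. Choose a basis $\mathcal E_y$ of $F_l$ adapted to the chain. Its labels sum to $\sum_i\rho_ia_i=|\mathbf V^y|$.

Let $R_{\mathbf y}$ be spanned by those tensors $e_1\otimes\dots\otimes e_s$, with $e_j\in\mathcal E_{y_j}$, whose labels have product at least $\lambda_1$. Over all $\mathbf y$ and all basis tensors, the products of labels sum to $m^s$. Hence
$$\sum_{\mathbf y}\dim R_{\mathbf y}\le m^s/\lambda_1.$$

Also choose a basis of each $V_{x,y}$ adapted to the chain $(V_{x,y}\cap F_i)$ of its row. In row $y$, exactly $w_i$ of the chosen vectors lie in $F_i\setminus F_{i-1}$. So there are $m$ chosen vectors in total, and the mean logarithm of their labels is $h_1$.

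The $m^s$ tensor products of $s$ chosen vectors form bases of the spaces $V_{\mathbf x,\mathbf y}$. A vector with label $a$ in row $y$ is a combination of members of $\mathcal E_y$ with labels at least $a$. Thus a tensor product lies in $R_{\mathbf y}$ whenever its labels have product at least $\lambda_1$. By the weak law of large numbers, for large $s$,
$$\sum_{\mathbf x,\mathbf y}\dim(V_{\mathbf x,\mathbf y}\cap R_{\mathbf y})\ge\tfrac34m^s.$$

The columns give spaces $T_{\mathbf x}$ with the same two properties, with $\lambda_2$ in place of $\lambda_1$. The arrangement $(V_{\mathbf x,\mathbf y}\cap R_{\mathbf y}\cap T_{\mathbf x})$ is then $\mu^s$-sparse and has mass at least $m^s/2$. Lemma IV.4 yields $\lambda_1\lambda_2\le16\mu^s$. Letting $s\to\infty$ and then $\varepsilon\to0$ gives $h_1+h_2\le\log\mu$. ∎

### D. The converse bound for tori

With Theorem IV.5 available, we can follow the plan that Diskin and Samotij [14] use for sets. For $\beta\ge0$, say that a graph satisfies $\mathcal I(b,\beta)$ if
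$$\partial\mathbf V\ge(b-\beta\log\mu)|\mathbf V|$$
for all $\mu\ge1$ and all $\mu$-sparse $\mathbf V$. By Lemma IV.2, *every* arrangement on such a graph satisfies $\partial\mathbf V\ge b|\mathbf V|-\beta h(\mathbf V)$.

On a Cartesian product, the boundary is the sum of the boundaries of the rows and the columns. Theorem IV.5 therefore gives
$$G\text{ satisfies }\mathcal I(b,\beta),\quad G'\text{ satisfies }\mathcal I(b',\beta)\quad\Longrightarrow\quad G\,\square\,G'\text{ satisfies }\mathcal I(b+b',\beta).\tag{6}$$

**Theorem IV.6.** *Let $\mathbf V$ be a $\mu$-sparse arrangement on $\mathsf C_n^t$.*

1. *If $\mu\le(n/\mathrm e)^t$, then $\partial\mathbf V\ge2t\mu^{-1/t}|\mathbf V|$.*
2. *If $\mu=k^{t-s}(k+1)^s$ with integers $k\ge1$ and $0\le s\le t$, and $k+1\le n/\mathrm e$, then $\partial\mathbf V\ge2\big(\frac{t-s}k+\frac s{k+1}\big)|\mathbf V|$.*

*Proof.* First let $\mathbf U$ be an $a$-sparse arrangement on $\mathsf C_n$ with $a<n$, and put $j=\lfloor a\rfloor$. No nonzero vector lies in $j+1$ of its spaces. Intersecting consecutive spaces one at a time gives
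$$\dim U_y\le\sum_{i=0}^{j-1}\big(\dim U_{y+i}-\dim(U_{y+i}\cap U_{y+i+1})\big).$$
Summing over $y$ gives $\partial\mathbf U\ge(2/j)|\mathbf U|$.

Consequently $\mathsf C_n$ satisfies $\mathcal I(b,\beta)$ whenever the decreasing affine function $\Lambda(u)=b-\beta u$ obeys
$$\Lambda(\log j)\le2/j\ \text{ for all integers }j\ge1,\qquad\Lambda(\log n)\le0.\tag{7}$$
By (6), the torus then satisfies $\partial\mathbf V\ge t\,\Lambda(\tfrac1t\log\mu)\,|\mathbf V|$.

For part 1, let $\Lambda$ be the tangent to the convex function $2\mathrm e^{-u}$ at $u_0=\frac1t\log\mu$. It vanishes at $u_0+1\le\log n$, so (7) holds.

For part 2, let $\Lambda$ agree with $2\mathrm e^{-u}$ at $\log k$ and $\log(k+1)$. Convexity gives the first condition in (7). The second holds because $\Lambda$ vanishes at $\log(k+1)+k\log(1+1/k)$, which is less than $\log n$.

In both cases, evaluating $t\,\Lambda(\frac1t\log\mu)$ gives the stated bound. ∎

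A related result is Gromov's linear isoperimetric inequality for group algebras of orderable groups [19]. It concerns the translates of a single subspace, whereas no symmetry of $\mathbf V$ is assumed here.

### E. The converse bound for Hamming graphs

Define a continuous increasing function $\gamma$ on $[1,\infty)$ by
$$\gamma(jn^k)=k(n-1)+j-1\qquad(k\ge0\text{ an integer},\ 1\le j\le n\text{ real}).$$
For $a\ge1$ and $1\le m\le n$ we have
$$\gamma(a)+m-1\le\gamma(am).\tag{8}$$
Indeed, for $a=jn^k$, the right side minus the left side is $(j-1)(m-1)$ if $jm\le n$, and is $(n-j)(n-m)/n$ otherwise.

**Theorem IV.7.** *Every $\mu$-sparse arrangement on $\mathsf K_n^t$ satisfies $\partial\mathbf V\ge\big(t(n-1)-\gamma(\mu)\big)|\mathbf V|$.*

*Proof.* We use induction on $t$. The case $t=0$ is trivial. Write the vertices as $(x,y)\in\mathsf K_n^{t-1}\times\mathsf K_n$. The edges in the last direction contribute
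$$\sum_y\Big(n|\mathbf V^y|-\sum_{x,y'}\dim(V_{x,y}\cap V_{x,y'})\Big)\tag{9}$$
to the boundary, where $y'=y$ is included.

Fix $y$ and take the chain of the row $\mathbf V^y$. Let $F=F_{i_0}$, where $i_0$ is the number of slopes $a_i\ge\mu/n$. We have
$$\dim(V_{x,y}\cap V_{x,y'})\le\dim(V_{x,y'}\cap F)+\dim V_{x,y}-\dim(V_{x,y}\cap F).$$
Summing over $x,y'$ and using the sparsity of the whole arrangement gives
$$\sum_{x,y'}\dim(V_{x,y}\cap V_{x,y'})\le\mu\dim F+n\sum_{i>i_0}w_i=\sum_iw_im_i,\qquad m_i=\min\{n,\mu/a_i\}.$$

By Lemma IV.2 and induction, $\partial\mathbf V^y\ge\sum_iw_i\big((t-1)(n-1)-\gamma(a_i)\big)$. Adding the $y$-th term of (9), row $y$ contributes at least
$$\sum_iw_i\big(t(n-1)-\gamma(a_i)-(m_i-1)\big).$$
Since $1\le m_i\le n$ and $a_im_i\le\mu$, inequality (8) completes the proof. ∎

### F. The converse bound for complete bipartite graphs

Here we use the polynomial structure of the code as well.

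**Theorem IV.8.** *For a GRS code, every arrangement on $\mathsf K_{n,n}$ satisfying (4) has $\partial\mathbf V\ge\big(n-\frac2K\lfloor K^2/4\rfloor\big)|\mathbf V|$.*

*Proof.* Let $\mathcal X,\mathcal Y$ be the two sides. Since $|\mathbf V|=Kr$, we must show that
$$\sum_{x\in\mathcal X,\,y\in\mathcal Y}\dim(V_x\cap V_y)\le r\lfloor K^2/4\rfloor.$$
Let $M_x$ be a matrix whose rows form a basis of $V_x$. The columns $f\in\mathbb F_q[z]^r$ with $M_xf(\alpha_x)=0$ for all $x\in\mathcal X$ form a free module of rank $r$.

Choose a basis $f_1,\dots,f_r$ of this module whose degrees $\kappa_i$ have the smallest sum. The leading coefficient vectors are independent, since a dependency would let us lower one degree. So the members of degree less than $K$ are exactly the sums $\sum_ic_if_i$ with $\deg c_i<K-\kappa_i$. By (4), the map
$$(c_i)_i\longmapsto\Big(\sum_ic_i(\alpha_y)M_yf_i(\alpha_y)\Big)_{y\in\mathcal Y}$$
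is a bijection onto $\bigoplus_y\mathbb F_q^{\dim V_y}$.

This map factors through the array $(c_i(\alpha_y))_{i,y}$. The first factor is block diagonal in $i$, and the second is block diagonal in $y$. A nonzero term of the Cauchy–Binet expansion thus gives sets $J_y\subseteq[r]$ with two properties. Each $i$ lies in exactly $\max\{K-\kappa_i,0\}$ of them. Each matrix $P_y(z)=M_y[f_i(z)]_{i\in J_y}$ is square and invertible at $z=\alpha_y$.

The nonzero polynomial $\det P_y$ has degree at most $\sum_{i\in J_y}\kappa_i$. It vanishes at $\alpha_x$ to order at least $\dim(V_x\cap V_y)$ for each $x\in\mathcal X$. Hence
$$\sum_{x,y}\dim(V_x\cap V_y)\le\sum_i\kappa_i\max\{K-\kappa_i,0\}\le r\lfloor K^2/4\rfloor.\qquad∎$$

### G. The linear capacities

We now combine these bounds with the scheme of Section III.

**Theorem IV.9.** *Let $\mathcal C$ be any $(N,K)$ GRS code with $K<N$. In each case below, $p_{\rm lin}(G,\mathcal C)=\varphi(G,K)$, so the linear capacity is $N/(N+K+\varphi(G,K))$. All parameters are integers.*

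| $G$ | $K$ | $p_{\rm lin}(G,\mathcal C)$ |
|---|---|---|
| $\mathsf C_n^t$ | $k^t$, with $1\le k\le n/\mathrm e$ | $1/k$ |
| $\mathsf C_n^t$ | $k^{t-s}(k+1)^s$, with $2\le k+1\le n/\mathrm e$ and $0\le s\le t$ | $\frac1t\big(\frac{t-s}k+\frac s{k+1}\big)$ |
| $\mathsf K_n^t$ | $jn^k$, with $1\le j<n$ and $0\le k<t$ | $1-\frac{k(n-1)+j-1}{t(n-1)}$ |
| any $\Delta$-regular graph | $2$ | $1-1/\Delta$ |
| $\mathsf K_{n,n}$ | any | $1-\frac{2\lfloor K^2/4\rfloor}{nK}$ |

*In the first four rows, no other scalar MDS code admits a better linear scheme. Moreover, for every $K\le(n/\mathrm e)^t$,*
$$K^{-1/t}\le p_{\rm lin}(\mathsf C_n^t,\mathcal C)\le\lceil K^{1/t}\rceil^{t-1}/K.\tag{10}$$

*Proof.* The lower bounds follow from Lemma IV.1 and Theorems IV.6–IV.8, except in the fourth row. There, 2-sparsity with $F=V_x$ gives $\sum_{y\sim x}\dim(V_x\cap V_y)\le\dim V_x$, and so $\partial\mathbf V\ge(\Delta-1)|\mathbf V|$. Among the lower bounds, only Theorem IV.8 uses the GRS property.

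For the upper bounds, use Corollary III.2. The listed values are the conductances of the following sets, in order:

- a cube of side $k$;
- a box with $t-s$ sides $k$ and $s$ sides $k+1$;
- the set $[n]^k\times[j]\times\{1\}^{t-k-1}$;
- an edge;
- a $K$-set split as evenly as possible between the two sides.

For (10), put $k=\lceil K^{1/t}\rceil$ and take the first $K$ points of $[k]^t$ in lexicographic order. This set meets at most $k^{t-1}$ lines in each direction, each in an interval. Its boundary has at most $2tk^{t-1}$ edges. ∎

The third row with $t=1$ and $K=2$ recovers the linear capacity found in [8].

## V. When the scheme need not be linear

We now allow arbitrary MDS storage and arbitrary answers. The idea is to attach, to one retrieval of $W_2$, several retrievals of $W_1$ that agree with it on single edges. Such conditional copies are in the spirit of Zhang and Yeung [20].

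We also use Shearer's lemma [21]. It states that if a random set $\Omega$ contains each index with probability $\lambda$, then $\mathbb E\,H(A_\Omega)\ge\lambda H(A_{[N]})$.

**Theorem V.1.** *Let $G$ be connected and vertex-transitive. Let $\Gamma\subseteq\Omega\subseteq[N]$, where $\Gamma$ induces a connected subgraph and $|\Gamma|\ge2$. Let $\ell_y$ be the distance from $y$ to $\Gamma$. If $|\Gamma|\le N-K$ and $\ell_y\le N-K$ for all $y\in\Omega$, then*
$$p(G,K)\ge\frac{|\Omega|-K}{Z},\qquad Z=K(|\Gamma|-1)+\sum_{y\in\Omega\setminus\Gamma}(\ell_y+1).$$

*Proof.* Take a scheme with penalty $p$, and rescale units so that $L=N$. By (2), $I\le K+p$.

*Step 1: the copies.* Let $Q=Q^{[2]}$, with answers $A_x$. List the edges $u_iv_i$ of a spanning tree of $\Gamma$ so that each $u_i$ is either the root $u_1$ or an earlier $v_j$.

For each $i$, draw $Q^{(i)}$ from the law of $Q^{[1]}$ conditioned to agree with $Q$ at $u_i$ and $v_i$. By privacy this is possible, and $Q^{(i)}$ has the law of $Q^{[1]}$. Its answers $B^{(i)}$ satisfy $B_x^{(i)}=A_x$ for $x\in\{u_i,v_i\}$. Let $X$ be the collection of all the $B^{(i)}$.

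From now on, all entropies are conditioned on $W_1$ and on all these queries. The queries are independent of the files, so conditioning on queries that an expression does not involve has no effect. Put $d_x=H(A_x)=H(B_x^{(i)})$, and note that $H(B^{(i)})=I$.

For a $(K-1)$-set $\mathcal S$ and a vertex $x\notin\mathcal S$, define
$$\eta(\mathcal S,x)=I-d_x-\sum_{u\in\mathcal S}d_u.$$
Any $K$ answers are independent, so $\eta(\mathcal S,x)=H(B^{(i)}\mid B^{(i)}_x,B^{(i)}_{\mathcal S})\ge0$. Write $W_{2\mathcal S}=(W_{2u})_{u\in\mathcal S}$. It follows that
$$H(B^{(i)}\mid B_x^{(i)},W_{2\mathcal S})\le\eta(\mathcal S,x).\tag{11}$$
By privacy, for every edge $xy$ we then also have
$$H(A_y\mid A_x,W_{2\mathcal S})\le\eta(\mathcal S,x).\tag{12}$$

*Step 2: the entropy of $X$.* Choose a $K$-set $\mathcal K$ disjoint from $\Gamma$. The pieces $W_{2u}$ with $u\in\mathcal K$ are independent and determine $X$. Therefore
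$$H(X)\le\sum_{u\in\mathcal K}I(X;W_{2u}\mid W_{2,\mathcal K\setminus u})=\sum_{u\in\mathcal K}H(X\mid W_{2,\mathcal K\setminus u}).$$
In each term, reveal $A_{u_1},B^{(1)},B^{(2)},\dots$ in order. When $B^{(i)}$ is revealed, $B^{(i)}_{u_i}=A_{u_i}$ is already known. By (11),
$$H(X)\le Kd_{u_1}+\sum_{u\in\mathcal K}\sum_i\eta(\mathcal K\setminus u,u_i).\tag{13}$$

*Step 3: answers near $\Gamma$.* The variable $X$ determines $A_\Gamma$. For $y\in\Omega\setminus\Gamma$, take a shortest path $y_0,\dots,y_\ell=y$ from $\Gamma$ and a $(K-1)$-set $\mathcal S_y$ disjoint from the path. Choose a copy $B=B^{(i)}$ with $y_0\in\{u_i,v_i\}$.

The pair $(A_y,B_y)$ is a function of $W_{2y}$, so it is independent of $W_{2\mathcal S_y}$. Using $B_{y_0}=A_{y_0}$, (11) and (12),
$$\begin{aligned}H(A_y\mid X)&\le H(A_y\mid B_y)=H(A_y\mid B_y,W_{2\mathcal S_y})\\&\le H(B_{y_0}\mid B_y,W_{2\mathcal S_y})+\sum_{j<\ell}H(A_{y_{j+1}}\mid A_{y_j},W_{2\mathcal S_y})\\&\le\sum_{j=0}^{\ell}\eta(\mathcal S_y,y_j).\end{aligned}\tag{14}$$

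*Step 4: averaging.* By (13) and (14), $H(A_\Omega)$ is at most $Kd_{u_1}$ plus a sum of $Z$ terms $\eta$. Apply this bound to the image of the whole configuration under a uniformly random automorphism of $G$.

Let $d$ be the mean of the $d_x$. Then $d_{u_1}$ averages to $d$, and each $\eta$ averages to $I-Kd$. Correctness gives $H(A_{[N]})=N$. Hence $d\ge1$, and by Shearer's lemma $H(A_\Omega)$ averages to at least $|\Omega|$. Since $Z\ge1$,
$$|\Omega|\le Kd+Z(I-Kd)\le K+Z(I-K)\le K+Zp.\qquad∎$$

**Theorem V.2.** *For arbitrary MDS storage and arbitrary zero-error schemes, the following hold.*

1. *If $K=k^2$ and $n\ge2k+1$, then*
$$\frac1k-\frac1{k^2}-\frac1{2n}\le p(\mathsf C_n^2,K)\le\frac1k.$$
2. *Fix $t\ge2$. As $K\to\infty$ with $K/n^t\to0$,*
$$\Big(\frac{2^{t-1}}{t!}\Big)^{1/t}-o(1)\le K^{1/t}\,p(\mathsf C_n^t,K)\le1+o(1).$$
*In particular, $p(\mathsf C_n^2,K)=(1+o(1))K^{-1/2}$ in this regime.*

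*Proof.* The upper bounds follow from Corollary III.2 and (10). For the lower bounds, let $\Gamma$ be an axis-parallel cycle, and let $\Omega$ consist of the vertices within distance $j$ of it.

For part 1, take $j=k$. The size conditions of Theorem V.1 hold, $|\Omega|=n(2k+1)$, and $Z\le n\big(k^2+k(k+3)\big)$. Hence
$$p(\mathsf C_n^2,K)\ge\frac1k\Big(1-\frac{2+k^2/n}{2k+3}\Big)\ge\frac1k-\frac1{k^2}-\frac1{2n}.$$

For part 2, take $j=\lfloor(t!\,K/2^{t-1})^{1/t}\rfloor$. Then $j\to\infty$ and $j=o(n)$, so the size conditions eventually hold.

The $\ell_1$-ball of radius $j$ in $\mathbb Z^{t-1}$ has $v=(1+o(1))(2j)^{t-1}/(t-1)!$ points, whose mean norm is $(\frac{t-1}t+o(1))j$. Also $K=(1+o(1))vj/t$. Thus $|\Omega|=nv$, $K=o(nv)$ and $Z\le(1+o(1))nvj$. Theorem V.1 gives the lower bound $(1-o(1))/j$. ∎

## VI. Subspaces can beat subsets

The results so far might suggest that a good expander forces a large penalty. We show that it does not.

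Let $G_k$ be the bilinear forms graph. Its vertices are the $N=2^{k^2}$ binary $k\times k$ matrices, and two matrices are adjacent when their difference has rank one. It is vertex- and edge-transitive, of degree $\Delta=(2^k-1)^2$.

We use its standard realization by subspaces. A related gap between spectral expansion and finite subspace geometry appears in the work of Izeki and Nayatani on buildings [22].

**Theorem VI.1.** *Let $k\ge4$ and $K=N/2$. Over every sufficiently large finite field of characteristic two there is an $(N,K)$ GRS code $\mathcal C$ such that*
$$\frac1{2k+3}\le p(G_k,K)\le p_{\rm lin}(G_k,\mathcal C)\le\frac1k,\qquad\text{whereas}\qquad\varphi(G_k,K)>\frac14.$$

*Proof.* The character indexed by a matrix $Y$ of rank $j$ is an eigenvector of $G_k$, with eigenvalue
$$\sum_{u,v\ne0}(-1)^{u^\top Yv}=2^{2k-j}-2^{k+1}+1.$$
So the spectral gap is $\Delta-\lambda_2=2^{2k-1}$. The Alon–Milman bound $|\partial B|\ge(\Delta-\lambda_2)|B|(1-|B|/N)$ [23] gives $\varphi(G_k,K)\ge4^{k-1}/(2^k-1)^2>1/4$.

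For the scheme, let $V_X\subseteq E=\mathbb F_q^{2k}$ be the row space of $[\,\mathbf I_k\ \ X\,]$. Then $\dim(V_X\cap V_Y)=k-\operatorname{rank}(X-Y)$. So (3) holds with $d=k$ and $c=1$.

With all $\nu_X=1$, condition (4) says that the square matrix with row blocks
$$[\,\mathbf I_k\ \ X\,]\otimes(1,\alpha_X,\dots,\alpha_X^{K-1})$$
is nonsingular. Its determinant is a polynomial over $\mathbb F_2$ in the $\alpha_X$.

To see that this polynomial is nonzero, split the vertices into the $K$ pairs $\{X,X+\mathbf I_k\}$. Give both members of a pair the same value of $\alpha$, and give different pairs different values in an extension field. Since $V_X\oplus V_{X+\mathbf I_k}=E$, each pair contributes $E\otimes(1,\alpha,\dots,\alpha^{K-1})$. By the Vandermonde determinant, the matrix is nonsingular.

Over a sufficiently large field, the product of this polynomial with $\prod_{X\ne Y}(\alpha_X-\alpha_Y)$ therefore takes a nonzero value. This gives a GRS code satisfying (4), and Theorem III.1 gives penalty $1/k$.

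Finally, apply Theorem V.1 with $\Gamma$ an edge and $\Omega=[N]$. The diameter of $G_k$ is $k$, so $Z\le K+N(k+1)$. Hence $p(G_k,K)\ge1/(2k+3)$. ∎

## VII. Conclusion

The two GRS rates of Sun, Tao, Xu and Zhang for colluding pairs are instances of the single formula $N/(N+K+\varphi(G,K))$. We proved that this formula is the linear capacity in the cases of Theorem IV.9. On the two-dimensional torus it also gives the asymptotically optimal penalty among all zero-error schemes and all MDS storage systems, as $K\to\infty$ with $K/N\to0$. On bilinear forms graphs it overestimates the penalty by an unbounded factor.

The following problems remain open.

- For tori of dimension $t\ge3$, the two constants in Theorem V.2 differ. Can non-scalar storage or non-linear answers beat cubes?
- For tori and Hamming graphs, what is the exact linear capacity when $K$ is not one of the sizes in Theorem IV.9?
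- The scheme of Section VI uses characteristic two. Does the penalty on $G_k$ stay bounded away from zero for linear schemes in odd characteristic?
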